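# Three Antennas per Source: Noiseless Limits of Arbitrary 3D Arrays with Random Frequencies and Worst-Case Amplitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of sources that an array can separate depends on where its antennas are placed. We study the best placement in the model of Sánchez-Fernández, Jamali, Llorca and Tulino. One noiseless snapshot of $K$ sources is observed, their frequency coordinates are independent and uniform, and their nonzero amplitudes are arbitrary (so they may depend on the frequencies). Those authors conjectured that a uniform array with more than $2K$ antennas identifies the sources. We prove that for every 3D array with fewer than $3K$ antennas, almost every set of frequencies is ambiguous for some amplitudes. Conversely, $3K+1$ antennas on three parallel rows identify almost every set of frequencies for all amplitudes, and Toeplitz rank minimization performs the recovery. The optimal number of antennas, previously known to lie between $5K/2$ and $4K$, is thus determined to within one. We also construct a planar array with $\lceil 5K/2\rceil$ antennas, whereas uniform planar arrays need $3K$. We do not prove the planar design optimal.

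**Index Terms:** multidimensional angle of arrival, array design, identifiability, Stiefel–Whitney classes, multilevel Toeplitz matrices.

## I. Introduction

Gridless angle of arrival (AoA) estimation describes each source by a complex amplitude and a continuous frequency vector with $d$ coordinates. The receiver observes a linear combination of the corresponding steering vectors and looks for its sparsest explanation. This can succeed only if that explanation is unique.

Sánchez-Fernández *et al.* [1] study uniqueness for arbitrary 3D arrays. They draw the frequencies at random and assume nothing about the amplitudes: their recovery conditions [1, Definition 5] involve the frequencies alone. They call the range of source numbers for which recovery is guaranteed the *resolvable region*, and estimate it through the largest uniform subarray. Their Conjecture 1 asserts that a uniform subarray with more than $2K$ antennas is enough for $K$ sources.

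This paper asks how large the resolvable region can be when the geometry is chosen freely. In three dimensions the answer is one source per three antennas, and reaching it requires a non-uniform array.

### A. Contributions

All results concern noiseless data. An array *resolves* $K$ sources if, for almost every choice of frequencies, uniqueness holds for all nonzero amplitudes.

Limits on every deployment:

- No 3D array with $N<3K$ antennas resolves $K$ sources. Moreover, ambiguous amplitudes exist with probability one over the frequencies. The bound allows off-lattice positions, mutual coupling and arbitrary analytic element patterns (Theorem 1).
- In dimension $d$ the bound is $(\lceil d/2\rceil+1)K$. It is exact for every $d$ and $K$ within the class of analytic responses (Example 1).
- Centrally symmetric arrays, including all uniform arrays, need $(d+1)K$ antennas (Corollary 2). With arbitrary amplitudes, Conjecture 1 of [1] therefore fails for both arrays simulated there.

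Constructions:

- Three parallel rows of $K+1$, $K$ and $K$ isotropic antennas resolve $K$ sources for $d=3$. Two rows of $\lceil 3K/2\rceil$ and $K$ antennas do so for $d=2$ (Theorem 2).
- On these arrays, the nonconvex rank minimization program of [1] recovers the sources. For $d=3$ it uses a virtual array of size $2\times2\times(K+1)$ (Theorem 3).

Consequence for array design:

- The best 3D array of $N$ antennas resolves exactly $\lfloor N/3\rfloor$ sources unless $3$ divides $N$. In that case it resolves $N/3$ or $N/3-1$ (Corollary 1).

### B. Related work

The study of unique localization goes back to Wax and Ziskind [2] and Hochwald and Nehorai [3]. Counting real unknowns in their manner gives the necessary condition $N\ge(d+2)K/2$, which is $5K/2$ for $d=3$.

Almost-sure guarantees for uniform arrays appear in [4]–[6]. Results that take the amplitudes to be generic answer a different question from ours. Angelini and Chiantini [7] exhibit the same distinction for ternary forms, where generic points can carry special coefficients that destroy uniqueness.

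The closest construction is that of Cuyt and Lee [8]. They use one row of $2K$ samples and $d-1$ parallel rows of $K$ samples. Their total of $(d+1)K$ is minimal for damped exponentials. To our knowledge it is also the smallest previous count for undamped exponentials with arbitrary amplitudes when $d=2,3$. We keep their geometry and shorten the long row, from $2K$ to $K+1$ when $d=3$.

The saving comes from the fact that a source has the same modulus on every row. Constant-modulus constraints are known to help localization [9], [10]. We exploit them through the zero-flipping description of polynomials of equal modulus, familiar from phase retrieval [11].

Our converse borrows the characteristic class method of Cohen and Handel [12] from the theory of $k$-regular maps; see [13] for complex maps. The number $(d+1)K$ occurs in that theory as a bound for real $2K$-regular maps [14]. Those results do not apply here, because they require *every* $2K$ steering vectors to be independent. Our optimal array already has four dependent steering vectors. The new step is to force a dependence between two nearby $K$-source configurations, close to any prescribed one.

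*Notation:* $\mathrm j$ is the imaginary unit, $\mathbb T=\mathbb R/\mathbb Z$, and $[K]=\{1,\dots,K\}$. The conjugate transpose is $(\cdot)^\dagger$, the Kronecker product is $\otimes$, and $\delta_{\mathbf f}$ is the unit mass at $\mathbf f$.

## II. Steering vectors of arbitrary arrays

### A. General model

A *lattice array* is a set $\Omega\subset\mathbb Z^d$ of $N$ antenna positions. Its steering vector is

$$\mathbf r_\Omega(\mathbf f)=\big[e^{\mathrm j2\pi\,\mathbf n\cdot\mathbf f}\big]_{\mathbf n\in\Omega},\qquad \mathbf f\in\mathbb T^d .$$

Up to normalization and a sign convention, these are the arbitrary deployments of [1].

For the converse we allow more. An *analytic array* is a map $\mathbf r:D\to\mathbb C^N$, where $D\subset\mathbb R^d$ is a bounded open box and $\mathbf r$ is real-analytic on a neighborhood of the closure of $D$. Every lattice array is analytic on $D=(0,1)^d$, which has full measure in $\mathbb T^d$.

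### B. Row deployments

We use the following lattice arrays, in which $\ell$ is an integer:

$$\begin{aligned}
\Omega_3(K)&=\{(0,0,\ell):0\le \ell<L\}\cup\{(1,0,\ell),(0,1,\ell):0\le\ell<K\}, & L&=K+1,\\
\Omega_2(K)&=\{(0,\ell):0\le \ell<L\}\cup\{(1,\ell):0\le\ell<K\}, & L&=\lceil 3K/2\rceil .
\end{aligned}$$

They have $3K+1$ and $\lceil5K/2\rceil$ antennas, respectively. For $\mathbf f=(f^1,\dots,f^d)$, put

$$t=e^{\mathrm j2\pi f^d},\qquad \varphi_0=1,\qquad \varphi_i=e^{\mathrm j2\pi f^i}\quad(1\le i<d).$$

Antenna $\ell$ of row $i$ then has response $\varphi_i t^\ell$, and row $0$ is the long row. We call $t$ the *node* of $\mathbf f$. For a source at $\mathbf f_k$ we write $t_k$ and $\varphi_{i,k}$.

## III. Gridless parameter extraction with the fewest antennas

### A. Problem statement and previous results

A *$K$-source signal* is a measure $\mu=\sum_{k=1}^Ku_k\delta_{\mathbf f_k}$ with distinct frequencies and nonzero complex amplitudes. Its measurement is

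$$\mathbf y=\sum_{k=1}^K u_k\,\mathbf r(\mathbf f_k).\tag{1}$$

**Definition 1.** A tuple $\mathbf f_{1:K}$ of distinct frequencies is *ambiguous* if some $K$-source signal with these frequencies has the same measurement as a different measure with at most $K$ atoms. Otherwise it is *resolvable*. An array *resolves $K$ sources* if Lebesgue-almost every tuple is resolvable.

"Almost every" corresponds to the independent uniform frequencies of [1, Assumption 1]. Let $N_d(K)$ be the smallest size of a lattice array in $\mathbb Z^d$ that resolves $K$ sources. The results cited in Section I-B give

$$\frac{(d+2)K}{2}\le N_d(K)\le(d+1)K .$$

### B. Main results on recovery conditions

We begin with the topological statement behind the converse.

**Lemma 1.** Let $D\subset\mathbb R^d$ be open and let $\mathbf r:D\to\mathbb C^N$ be continuous. Suppose that

$$N<\big(\lceil d/2\rceil+1\big)K,\qquad\text{or}\qquad \mathbf r\text{ is real-valued and }N<(d+1)K.\tag{2}$$

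Let the closed balls of radius $\varepsilon>0$ around $\mathbf m_1,\dots,\mathbf m_K$ be disjoint and contained in $D$. Then there are unit vectors $\mathbf e_1,\dots,\mathbf e_K\in\mathbb R^d$ such that the $2K$ vectors $\mathbf r(\mathbf m_k\pm\varepsilon\mathbf e_k)$ are linearly dependent.

*Proof:* See Appendix A. ∎

**Theorem 1.** Let $D\subset\mathbb R^d$ be open, let $\mathbf r:D\to\mathbb C^N$ be continuous, and suppose that (2) holds.

1. For every nonempty open set $\mathcal U\subset D^K$, there are two different $K$-source signals with frequency tuples in $\mathcal U$ and equal measurements.
2. If $\mathbf r$ is an analytic array, then almost every tuple is ambiguous.

In particular, for $d=3$ and $N<3K$, almost every tuple is ambiguous for every lattice array.

*Proof:* See Appendix B. ∎

**Remark 1.** By part 1, the obstruction survives any minimum separation between the sources that leaves an open set of tuples. It also survives prior knowledge of each frequency up to an arbitrarily small positive error.

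**Example 1.** The bound $(\lceil d/2\rceil+1)K$ is attained by an analytic array, namely the scheme of [8] applied to complex combinations of the coordinates. Put $q=\lceil d/2\rceil$ and $z_i=f^{2i-1}+\mathrm jf^{2i}$ for $i\in[q]$, with $f^{d+1}=0$. Take the $(q+1)K$ responses

$$z_1^\ell\quad(0\le\ell<2K),\qquad z_iz_1^\ell\quad(2\le i\le q,\ 0\le\ell<K).$$

Suppose the true values of $z_1$ are distinct. The first $2K$ measurements force any competitor to have exactly one atom at each of these values, with the true amplitude. A $K\times K$ Vandermonde system then determines each remaining $z_i$.

Isotropic antennas cannot produce these responses. The next theorem shows that in three dimensions they need at most one extra element.

**Theorem 2.** For every $K\ge1$ and $d\in\{2,3\}$, the array $\Omega_d(K)$ resolves $K$ sources.

*Proof:* See Appendix C. ∎

The proof represents the difference between two explanations by one polynomial per row. With $K$ antennas in each row, these polynomials must have equal modulus on the whole unit circle. They then share their roots up to reflection, which leaves too few parameters to match random frequencies.

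**Corollary 1.** For every $K\ge1$,

$$3K\le N_3(K)\le3K+1,\qquad 2K\le N_2(K)\le\lceil5K/2\rceil .$$

The largest number of sources resolved by a 3D lattice array with $N$ antennas lies between $\lfloor(N-1)/3\rfloor$ and $\lfloor N/3\rfloor$.

*Proof:* Combine Theorems 1 and 2, and note that adding antennas preserves resolvability. ∎

**Corollary 2.** Let $\Omega\subset\mathbb Z^d$ be centrally symmetric, that is, $\Omega=\mathbf c-\Omega$ for some $\mathbf c\in\mathbb Z^d$. If $N<(d+1)K$, then almost every tuple is ambiguous.

*Proof:* On $(0,1)^d$, the entries of $e^{-\mathrm j\pi\mathbf c\cdot\mathbf f}\mathbf r_\Omega(\mathbf f)$ come in conjugate pairs, apart from a possible entry equal to $1$. A fixed invertible matrix converts each pair into a cosine and a sine. Neither this matrix nor the nonzero scalar factor affects ambiguity. Theorem 1 therefore applies in its real-valued case. ∎

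For $K\ge2$, both row deployments are thus strictly smaller than any uniform array that resolves $K$ sources.

**Remark 2.** More snapshots do not change these results if coherent waveforms are allowed. The converse holds because all snapshots may be equal. For Theorem 2, suppose that two different explanations fit all snapshots and that no true waveform vanishes identically. A generic linear combination of the snapshots keeps the explanations different and all true amplitudes nonzero. The true tuple is then ambiguous.

### C. Reconstruction via rank minimization

Embed $\Omega_d(K)$ in the virtual uniform array $\bar\Omega=\{0,1\}^{d-1}\times\{0,\dots,L-1\}$. Write $\bar{\mathbf r}=\mathbf r_{\bar\Omega}$, and let $\mathbf A$ select the entries indexed by $\Omega_d(K)$. A matrix indexed by $\bar\Omega$ is *$d$-level Toeplitz* if its $(\mathbf n,\mathbf n')$ entry depends only on $\mathbf n-\mathbf n'$. The program of [1, Theorem 1] is

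$$\min_{\mathbf S,\mathbf s,\rho}\ \operatorname{rank}\mathbf S\qquad\text{s.t.}\qquad \mathbf S\text{ is }d\text{-level Toeplitz},\quad\begin{bmatrix}\mathbf S&\mathbf s\\ \mathbf s^\dagger&\rho\end{bmatrix}\succeq0,\quad\mathbf A\mathbf s=\mathbf y.\tag{P}$$

**Theorem 3.** Let $d\in\{2,3\}$ and let $\mathbf y$ be the measurement (1) on $\Omega_d(K)$. For almost every $\mathbf f_{1:K}$ and all nonzero amplitudes, every minimizer of (P) satisfies

$$\mathbf s=\sum_{k=1}^Ku_k\bar{\mathbf r}(\mathbf f_k),\qquad\mathbf S=\sum_{k=1}^Kp_k\,\bar{\mathbf r}(\mathbf f_k)\bar{\mathbf r}(\mathbf f_k)^\dagger\quad\text{with all }p_k>0 .$$

*Proof:* See Appendix D. ∎

The frequencies can be read from $\mathbf S$. Its $L\times L$ block for row $0$ is a Toeplitz matrix of rank $K<L$, whose Carathéodory–Fejér decomposition gives the $t_k$ and $p_k$. The blocks coupling row $i$ to row $0$ then give the $\varphi_{i,k}$ through linear equations.

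## IV. Application scenarios

Table I collects the antenna counts.

**Table I.** Antennas for resolving $K$ sources in the sense of Definition 1.

| | $d=2$ | $d=3$ |
|---|---|---|
| Necessary by parameter count | $2K$ | $5K/2$ |
| Necessary for every array (Theorem 1) | $2K$ | $3K$ |
| Sufficient (Theorem 2) | $\lceil5K/2\rceil$ | $3K+1$ |
| Sufficient by [8] | $3K$ | $4K$ |
| Necessary for symmetric arrays (Corollary 2) | $3K$ | $4K$ |

Both arrays simulated in [1] are centrally symmetric. Table II compares their conjectured regions with Corollary 2, and with what the same number of antennas achieves when arranged in rows.

**Table II.** Numbers of sources for the arrays of [1, Table I].

| Array | $N$ | Conjectured in [1] | Upper bound | Resolved by rows |
|---|---|---|---|---|
| Uniform $3\times6$ | 18 | 8 | 6 | 7 |
| Surface of a $4\times4\times4$ cube | 56 | 15 | 14 | 18 (optimal) |

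The ambiguous amplitudes depend on the frequencies, so a simulation with independently drawn amplitudes need not encounter them. Table II is therefore consistent with the experiments in [1].

The planar result applies directly to azimuth and elevation in a half-space, with half-wavelength spacing. The results for $d=3$ require three free coordinates per source, as in [1, Assumption 1]. This occurs, for example, when wavelength or delay is estimated together with the two angles. For far-field sources of known wavelength, the three spatial frequencies lie on a surface, and the $3K$ bound is not claimed.

## V. Conclusions

With random three-dimensional frequencies, arbitrary amplitudes and no noise, $K$ sources require $3K$ antennas, and $3K+1$ antennas suffice. A three-row array attains the upper bound using the rank minimization program of [1].

We have not decided between $3K$ and $3K+1$ for lattice arrays, and the planar optimum remains between $2K$ and $\lceil5K/2\rceil$. We also give no noise bound or polynomial-time algorithm at these antenna counts.

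## Appendix A: Proof of Lemma 1

We use three standard facts [15].

- The mod 2 cohomology ring of $M=(\mathbb{RP}^{d-1})^K$ is $\mathbb Z_2[x_1,\dots,x_K]/(x_1^d,\dots,x_K^d)$. The tautological line bundle $\lambda_k$ of the $k$-th factor has total Stiefel–Whitney class $1+x_k$.
- Total classes multiply under direct sums, and trivial bundles have class $1$.
- The classes of a real vector bundle vanish in degrees above its rank.

Put $\mathbb F=\mathbb C$ in the first case of (2) and $\mathbb F=\mathbb R$ in the second. Let $\kappa=\dim_{\mathbb R}\mathbb F$. Suppose that the $2K$ vectors are independent over $\mathbb F$ for every choice of the $\mathbf e_k$. Define

$$\mathbf a_k(\mathbf e)=\mathbf r(\mathbf m_k+\varepsilon\mathbf e)+\mathbf r(\mathbf m_k-\varepsilon\mathbf e),\qquad\mathbf b_k(\mathbf e)=\mathbf r(\mathbf m_k+\varepsilon\mathbf e)-\mathbf r(\mathbf m_k-\varepsilon\mathbf e).$$

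The function $\mathbf a_k$ is even and $\mathbf b_k$ is odd. Hence

$$(\alpha_k,\ \mathbf e_k\otimes\beta_k)_{k\in[K]}\longmapsto\sum_k\big(\alpha_k\mathbf a_k(\mathbf e_k)+\beta_k\mathbf b_k(\mathbf e_k)\big)$$

is a well-defined continuous bundle map from

$$\xi=\bigoplus_{k=1}^K\big(\mathbb F\oplus(\lambda_k\otimes_{\mathbb R}\mathbb F)\big)$$

to the trivial bundle $M\times\mathbb F^N$. By assumption it is injective on every fiber. The orthogonal complement $\eta$ of its image is therefore a real bundle of rank $\kappa(N-2K)$.

As a real bundle, $\xi$ is the sum of a trivial bundle and $\kappa$ copies of each $\lambda_k$. Thus

$$w(\eta)=\prod_{k=1}^K(1+x_k)^{-\kappa}.$$

If $\kappa=2$, each factor equals $(1+x_k^2)^{-1}=\sum_{0\le 2h<d}x_k^{2h}$. The product has a nonzero term of degree $2(\lceil d/2\rceil-1)K$. Hence $N-2K\ge(\lceil d/2\rceil-1)K$.

If $\kappa=1$, each factor equals $\sum_{0\le h<d}x_k^h$. The product has a nonzero term of degree $(d-1)K$. Hence $N-2K\ge(d-1)K$.

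Both conclusions contradict (2). ∎

## Appendix B: Proof of Theorem 1

*Part 1.* Choose $\mathbf m_{1:K}\in\mathcal U$ with distinct entries. Take $\varepsilon$ so small that the closed balls around the $\mathbf m_k$ are disjoint and their product lies in $\mathcal U$. Lemma 1 gives a nontrivial relation

$$\sum_{k=1}^K\big(\alpha_k\mathbf r(\mathbf p_k)-\beta_k\mathbf r(\mathbf q_k)\big)=\mathbf 0,\qquad\{\mathbf p_k,\mathbf q_k\}=\{\mathbf m_k\pm\varepsilon\mathbf e_k\}.\tag{3}$$

We may label each pair so that $\beta_k\ne0$ implies $\alpha_k\ne0$. Put $\gamma_k=0$ if $\beta_k\ne0$, and otherwise choose any $\gamma_k\notin\{0,-\alpha_k\}$. Define

$$\mu=\sum_k(\alpha_k+\gamma_k)\delta_{\mathbf p_k},\qquad\nu=\sum_k\big(\beta_k\delta_{\mathbf q_k}+\gamma_k\delta_{\mathbf p_k}\big).$$

Each measure has exactly one atom in each ball, so both are $K$-source signals with tuples in $\mathcal U$. Their measurements agree by (3). They differ because the $2K$ points are distinct and (3) is nontrivial.

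*Part 2.* By part 1, the set $\mathcal B$ of ambiguous tuples is dense in $D^K$.

We use the cell decomposition theorem for the real field with restricted analytic functions [16], [17]. It applies to sets defined by first-order formulas in polynomial inequalities and functions analytic on neighborhoods of compact boxes. Given finitely many such sets, the ambient space has a finite partition into cells such that each set is a union of cells. Every cell is either open or Lebesgue null.

Definition 1 describes $\mathcal B$ by such a formula in the real and imaginary parts of $\mathbf r$. Hence $D^K\setminus\mathcal B$ is a finite union of cells. None of them is open, because $\mathcal B$ is dense. Therefore $D^K\setminus\mathcal B$ has measure zero. ∎

## Appendix C: Proof of Theorem 2

Tuples with two equal nodes form a null set, so assume that $t_1,\dots,t_K$ are distinct. Suppose that $\mu=\sum_ku_k\delta_{\mathbf f_k}$, with all $u_k\neq0$, has the same measurement as a measure $\nu\ne\mu$ with at most $K$ atoms. We show that $\mathbf f_{1:K}$ lies in a null set that does not depend on the amplitudes or on $\nu$.

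**Step 1: One polynomial per row.** Let $\mathcal N$ be the set of nodes of the atoms of $\mu$ and $\nu$. Put $m=|\mathcal N|$ and $W(z)=\prod_{\tau\in\mathcal N}(z-\tau)$. For $0\le i<d$, define

$$c_i(\tau)=\int_{\{t=\tau\}}\varphi_i\,\mathrm d(\mu-\nu),\qquad P_i(z)=W(z)\sum_{\tau\in\mathcal N}\frac{c_i(\tau)}{z-\tau}.$$

Each $P_i$ is a polynomial, and

$$P_i(\tau)=W'(\tau)\,c_i(\tau),\qquad W'(\tau)\ne0\qquad(\tau\in\mathcal N).\tag{4}$$

For large $|z|$,

$$\frac{P_i(z)}{W(z)}=\sum_{\ell\ge0}z^{-\ell-1}\sum_{\tau\in\mathcal N}c_i(\tau)\tau^\ell .$$

The inner sum vanishes whenever row $i$ has an antenna at position $\ell$, since the measurements agree. Therefore

$$\deg P_0\le m-1-L,\qquad\deg P_i\le m-1-K\quad(0\le i<d),\tag{5}$$

where a negative bound means that the polynomial is zero.

**Step 2: Counting nodes.** Let $\mathcal I\subset[K]$ index the true nodes that carry no atom of $\nu$, and put $a=|\mathcal I|$. Among the nodes other than $t_1,\dots,t_K$, let $b$ carry exactly one atom of $\nu$ and let $g$ carry at least two. Counting the atoms of $\nu$ gives $(K-a)+b+2g\le K$. Thus

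$$b+2g\le a,\qquad m=K+b+g.\tag{6}$$

Suppose $a=0$. Then $m=K$, and $\nu$ has exactly one atom at each true node. All $c_i$ vanish by (4) and (5). The equation $c_0(t_k)=0$ says that this atom has amplitude $u_k$. The equations $c_i(t_k)=0$ then say that its frequency is $\mathbf f_k$. So $\nu=\mu$, which was excluded.

Hence $a\ge1$. For $k\in\mathcal I$ we have $c_i(t_k)=u_k\varphi_{i,k}$, so

$$P_0(t_k)\ne0,\qquad\varphi_{i,k}=\frac{P_i(t_k)}{P_0(t_k)}\qquad(k\in\mathcal I).\tag{7}$$

In particular, no $P_i$ is the zero polynomial.

**Step 3: The polynomials have equal modulus.** At the $a$ nodes indexed by $\mathcal I$, and at the $b$ new nodes with one atom, only one atom contributes to $c_i$. Since $|\varphi_i|=1$, equation (4) gives $|P_i|=|P_0|$ at these $a+b$ points.

On the unit circle, $|P_i|^2-|P_0|^2$ is a trigonometric polynomial of degree at most $e=b+g-1$, by (5) and (6). Unless it vanishes identically, it has at most $2e$ zeros. But (6) gives

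$$a+b\ge2b+2g=2e+2 .$$

Hence $|P_i|=|P_0|$ on the whole unit circle, for every $i$.

**Step 4: Zero flipping.** Let $\zeta_1,\dots,\zeta_n$ be the roots of $P_0$, with multiplicity, whose modulus is neither $0$ nor $1$. By (5) and (6),

$$n\le a-1-(L-K).\tag{8}$$

By Step 3, the rational function $R_i=P_i/P_0$ satisfies $R_i(z)\overline{R_i(1/\bar z)}=1$. It therefore has no zeros or poles on the unit circle. Its zeros in $\mathbb C\setminus\{0\}$ are the reflections $1/\bar\zeta$ of its poles there, with the same multiplicities.

These poles form a sublist $(\zeta_h)_{h\in J_i}$ of the roots, for some $J_i\subset[n]$. Dividing $R_i$ by $\prod_{h\in J_i}(1-\bar\zeta_hz)/(z-\zeta_h)$ leaves a rational function without zeros or poles in $\mathbb C\setminus\{0\}$. This is a monomial, and it has modulus one on the circle. By (7), there are thus $\theta_i\in\mathbb R$ and $s_i\in\mathbb Z$ with

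$$\varphi_{i,k}=e^{\mathrm j\theta_i}\,t_k^{s_i}\prod_{h\in J_i}\frac{1-\bar\zeta_ht_k}{t_k-\zeta_h}\qquad(k\in\mathcal I,\ 1\le i<d).\tag{9}$$

The same roots $\zeta_h$ serve for all rows.

**Step 5: Dimension count.** Fix the discrete data $\mathcal I$, $n$, $J_i$ and $s_i$, for which there are countably many choices. By (9), the subtuple $(\mathbf f_k)_{k\in\mathcal I}\in\mathbb T^{da}$ is a smooth function of the $a$ nodes $t_k$, the $n$ complex numbers $\zeta_h$ off the unit circle, and the $d-1$ phases $\theta_i$. These are $a+2n+d-1$ real parameters.

- For $d=3$ we have $L-K=1$, and (8) gives $a+2n+2\le3a-2$.
- For $d=2$ we have $2(L-K)\ge K\ge a$, and (8) gives $a+2n+1\le2a-1$.

In both cases there are fewer than $da$ parameters. The image of a smooth map from a manifold of smaller dimension is null. By Fubini's theorem, the corresponding full tuples form a null set in $\mathbb T^{dK}$. The countable union of these sets contains every ambiguous tuple with distinct nodes. ∎

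## Appendix D: Proof of Theorem 3

We first record a known property of small correlation matrices (cf. [18]), with a proof.

**Lemma 2.** Let $\mathbf M\succeq0$ be a complex matrix of size at most $3$, with constant diagonal and rank $q\ge1$. Its range is spanned by $q$ vectors whose entries all have modulus one.

*Proof:* The claim is immediate if $q=1$ or $\mathbf M$ is invertible. In the remaining case, normalize the diagonal to one and write $\mathbf M=\mathbf G\mathbf G^\dagger$ with $\mathbf G\in\mathbb C^{3\times2}$.

The Hermitian $2\times2$ matrices form a real space of dimension four. Hence some Hermitian $\mathbf X\ne\mathbf 0$ makes the diagonal of $\mathbf G\mathbf X\mathbf G^\dagger$ vanish. Multiplying $\mathbf G$ on the right by a unitary matrix, we may assume $\mathbf X=\operatorname{diag}(x_1,x_2)$. Every row $i$ then satisfies

$$|G_{i1}|^2+|G_{i2}|^2=1,\qquad x_1|G_{i1}|^2+x_2|G_{i2}|^2=0 .$$

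Here $x_1\ne x_2$, since otherwise both would be zero. The system therefore has a unique solution, which does not depend on $i$. Each column of $\mathbf G$ has entries of constant modulus, and neither column is zero. ∎

By Theorem 2, almost every tuple is resolvable and has distinct nodes. Fix such a tuple and any nonzero amplitudes. The point

$$\mathbf S=\sum_k|u_k|^2\,\bar{\mathbf r}(\mathbf f_k)\bar{\mathbf r}(\mathbf f_k)^\dagger,\qquad\mathbf s=\sum_ku_k\bar{\mathbf r}(\mathbf f_k),\qquad\rho=K$$

is feasible for (P). From now on let $(\mathbf S,\mathbf s,\rho)$ be any minimizer, so that $R=\operatorname{rank}\mathbf S\le K<L$.

**Step 1: Decomposition along the rows.** We follow the block Toeplitz argument of [19], [20]. Write $\mathbf S=\mathbf G\mathbf G^\dagger$ with $R$ columns. Let $\mathbf G_\ell$ collect the $2^{d-1}$ rows of $\mathbf G$ whose last index is $\ell$.

By the Toeplitz property, the stacks $(\mathbf G_0,\dots,\mathbf G_{L-2})$ and $(\mathbf G_1,\dots,\mathbf G_{L-1})$ have the same Gram matrix of rows. Hence $\mathbf G_\ell=\mathbf G_0\mathbf U^\ell$ for a unitary $\mathbf U$. Diagonalizing $\mathbf U$ and grouping equal eigenvalues gives

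$$\mathbf S=\sum_\tau\mathbf M_\tau\otimes\mathbf v(\tau)\mathbf v(\tau)^\dagger,\qquad\mathbf v(\tau)=[1,\tau,\dots,\tau^{L-1}]^\top .\tag{10}$$

The $\tau$ are distinct points of the unit circle, each $\mathbf M_\tau$ is nonzero and positive semidefinite, and $\sum_\tau\operatorname{rank}\mathbf M_\tau\le K$.

The blocks $\mathbf G_\ell\mathbf G_0^\dagger=\sum_\tau\tau^\ell\mathbf M_\tau$ are $(d-1)$-level Toeplitz. There are fewer than $L$ values of $\tau$, so Vandermonde inversion expresses each $\mathbf M_\tau$ as a linear combination of these blocks. Thus $\mathbf M_\tau$ is also $(d-1)$-level Toeplitz and has constant diagonal.

**Step 2: Restriction to the physical array.** The semidefinite constraint puts $\mathbf s$ in the range of $\mathbf S$. Therefore

$$\mathbf s=\sum_\tau\mathbf h_\tau\otimes\mathbf v(\tau),\qquad\mathbf h_\tau\in\operatorname{range}\mathbf M_\tau .\tag{11}$$

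Let $\mathbf M'_\tau$ be the $d\times d$ principal submatrix of $\mathbf M_\tau$ indexed by the physical rows. The corresponding subvector of $\mathbf h_\tau$ lies in the range of $\mathbf M'_\tau$, because $\mathbf M_\tau\succeq0$.

By Lemma 2, that subvector is a combination of at most $\operatorname{rank}\mathbf M_\tau$ vectors of the form $(1,\varphi_1,\dots,\varphi_{d-1})$ with $|\varphi_i|=1$. Hence (11) expresses $\mathbf y=\mathbf A\mathbf s$ through at most $K$ steering vectors of $\Omega_d(K)$. By resolvability, these are the true steering vectors with the true amplitudes.

**Step 3: The virtual entries.** The true nodes are distinct, so the values of $\tau$ are exactly $t_1,\dots,t_K$, and every $\mathbf M_\tau$ has rank one. Write $\mathbf M_{t_k}=p_k\mathbf g_k\mathbf g_k^\dagger$ with $p_k>0$ and the first entry of $\mathbf g_k$ equal to one. By Step 2, the physical entries of $\mathbf g_k$ are the $\varphi_{i,k}$, and $\mathbf h_{t_k}=u_k\mathbf g_k$.

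For $d=2$ there are no other entries. For $d=3$, the Toeplitz property of $\mathbf M_{t_k}$ gives

$$\mathbf g_k(1,1)\,\overline{\mathbf g_k(0,1)}=\mathbf g_k(1,0)\,\overline{\mathbf g_k(0,0)},$$

so $\mathbf g_k(1,1)=\varphi_{1,k}\varphi_{2,k}$. In both cases $\mathbf g_k\otimes\mathbf v(t_k)=\bar{\mathbf r}(\mathbf f_k)$. Substituting in (10) and (11) proves the theorem. ∎
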